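\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[english]{babel}

\newcommand{\E}{\mathbb{E}}
\newcommand{\head}[1]{\par\medskip\noindent\underline{#1}:\ }
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\title{Analysis of Non-binary Hybrid LDPC Codes at the Stability Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study density evolution for hybrid LDPC codes with bounded degrees, all at least two, on memoryless channels. Away from equality, stability of the zero-error fixed point is decided by comparing the spectral radius $r$ of an explicit matrix with $1$. We settle the case $r=1$ when the channels of the degree-two symbols are not of erasure type. The fixed point is then stable, whatever the nodes of higher degree are. Along any trajectory that converges to it from imperfect messages, the message error probability after $t$ iterations is $\exp(-(1+o(1))(3\pi^2\sigma^2t/32)^{1/3})$, where $\sigma^2$ is an explicit variance. When the matrix is irreducible, one differential equation gives this exponent near the fixed point as $r\to1$ and $t\to\infty$ at arbitrary relative speeds. Binary and $GF(2^p)$ LDPC codes are special cases.
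\end{abstract}

\section{Introduction}

The last stage of belief propagation (BP) decoding of an LDPC code is governed by its variable nodes of degree two. Richardson, Shokrollahi and Urbanke \cite{RSU} expressed this as a stability condition. For a binary ensemble $(\lambda,\rho)$ and a channel with Bhattacharyya parameter $\beta$, the zero-error fixed point of density evolution attracts if $\beta\lambda'(0)\rho'(1)<1$ and repels if $\beta\lambda'(0)\rho'(1)>1$. Non-binary versions appear in \cite{RathiU,BB,WKP} and, recently, in \cite[Thm.~IV.22]{LyuHe}. With several edge types the product becomes a spectral radius \cite{MCT,Paolini}. The same threshold also limits MAP decoding \cite{LiuU}.

Sassatelli and Declercq introduced hybrid LDPC codes, in which symbols from groups of different orders share one codeword \cite{SD06}. In \cite{SD} they state that such an ensemble is stable when a product $\Omega\Delta$ of a code parameter and a channel parameter is less than $1$, and unstable when it is at least $1$.

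Our main concern is the case of equality, which is the operating point of any ensemble whose threshold is set by stability. The usual criteria are strict inequalities. For binary codes one can bound the Bhattacharyya parameter by an erasure recursion \cite{MCT}, but at equality this helps only if that recursion is itself stable, and it then gives only polynomial decay. To our knowledge, neither stability at equality in general nor the true rate of decay was known, even for binary codes.

We show that the right parameter for hybrid codes is a spectral radius $r$, which may differ from $\Omega\Delta$. If no degree-two symbol sees a channel of erasure type, the fixed point is stable \emph{if and only if $r\le 1$}. At $r=1$ the error probability of a convergent trajectory with imperfect initial messages decays as $\exp(-(c+o(1))t^{1/3})$, and we determine $c$. For irreducible ensembles we also find the decay near the fixed point throughout the window around $r=1$.

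The closest work in coding is by Kudekar and Urbanke \cite[Sec.~4.2]{KU}. To bound degrees near capacity, they show by Fourier analysis that degree-two nodes leave a mismatch in a potential function on binary non-erasure channels, even at the stability limit. The variance that they use is, up to normalization, the binary case of our $\sigma^2$. The form of our answer comes from branching random walks with absorption. There, cube-root exponents are due to Kesten \cite{Kesten} and A\"{\i}d\'ekon and Jaffuel \cite{AJ}, and the near-critical exponent to Gantert, Hu and Shi \cite{GHS}. We borrow the picture of a sinusoidal profile in a slowly growing window from Derrida and Simon \cite{DS}, and the use of sub- and supersolutions from B\'erard and Gou\'er\'e \cite{BG}. A related link between BP and these walks was found for planted matchings in \cite{SSZ}. Our proofs do not invoke those results. They rest on two-sided inequalities for check nodes with vector messages.

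Section II describes the codes and their density evolution. Section III proves the properties of messages that we need. Section IV states and proves the two theorems, and Section V draws consequences and compares them with \cite{SD}.

\section{The Class of Codes and Channels}

Let $G(q)=(\mathbb Z/2\mathbb Z)^{\log_2q}$. As in \cite{SD06,SD}, $\pi(i,j,k,l)$ is the fraction of edges joining a variable node of degree $i$ in $G(q_k)$ to a check node of degree $j$ in $G(q_l)$. We call $v=(i,k)$ and $c=(j,l)$ the types of the two nodes, and write $\pi(v)$, $\pi(c|v)$ and $\pi(v|c)$ for marginal and conditional laws. Without arguments, $\pi$ is the usual constant. We assume that the support is finite, and that $i,j\ge2$ and $q_k\le q_l$ on it.

Each edge carries an independent random injective linear map $A:G(q_k)\to G(q_l)$. We only require that $Aa$ be uniform on $G(q_l)\setminus\{0\}$ for each $a\neq0$. This holds for the uniform maps of \cite{SD}, and for uniform nonzero labels in $GF(2^p)$. The \emph{extension} of a probability vector $\mathbf x$ by $A$ has entry $x_a$ at $Aa$ and zeros elsewhere. The \emph{truncation} of $\mathbf y$ is the normalized vector $(y_{Aa})_a$.

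Symbols of $G(q_k)$ are sent over a memoryless channel with densities $p_k(y|a)$. We use random cosets as in \cite{BB}, so no channel symmetry is needed. All messages are \emph{recentered}, that is, translated so that the transmitted symbol has index $0$. The channel message $\mathbf Y^k$ is thus the recentered posterior law of a uniform input.

Density evolution is the following recursion, in which all inputs are independent.
\begin{itemize}
\item The check message $\mathbf L^c_t$ is the convolution on $G(q_l)$ of $j-1$ extended messages $\mathbf R^v_t$, each with its type $v$ drawn from $\pi(\cdot|c)$.
\item The variable message $\mathbf R^v_{t+1}$ is the normalized entrywise product of $\mathbf Y^k$ and $i-1$ truncated messages $\mathbf L^c_t$, each with its type $c$ drawn from $\pi(\cdot|v)$.
\end{itemize}
We put
\[
P_e(\mathbf X)=\E[1-\max_aX_a],\qquad P_e^t=\sum_v\pi(v)P_e(\mathbf R_t^v).
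\]

Let $K$ be the set of $k$ for which the variable type $(2,k)$ occurs. As a superscript on $\mathbf R$ and on the measures below, $k$ abbreviates this type. \emph{Throughout, we assume that $K$ is not empty and that $P_e(\mathbf Y^k)>0$ for $k\in K$.} The decoder starts from $\mathbf R^v_0=\mathbf Y^k$, but we allow any start that is symmetric in the sense of Definition 1. A start is \emph{imperfect} if $P_e(\mathbf R_0^k)>0$ for all $k\in K$.

\section{Properties of the Decoder Messages}

In this section $C$ denotes constants that depend only on the ensemble. We write $\mu(\phi)=\int\phi\,d\mu$, and $w$ is the variable of integration.

\subsection{Symmetry and the Bhattacharyya Measure}

Let $\mathbf x^{+a}$ be the translate $(x_{b+a})_b$.

\head{Definition 1} A random probability vector $\mathbf X$ is \emph{symmetric} if $\E F(\mathbf X)=\E\sum_aX_aF(\mathbf X^{+a})$ for all measurable $F\ge0$.
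\medskip

This is the symmetry of \cite{BB,SD}. It implies $X_0>0$ almost surely. By Bayes' rule every recentered posterior law is symmetric. Conversely, a symmetric $\mathbf X$ is the recentered posterior of an independent uniform symbol $x$ given $\mathbf X^{+x}$. Extension, convolution and normalized product give the posteriors of $Ax$, of a sum of independent symbols, and of one symbol observed several times. Truncation gives the posterior of $x$ given $Ax+z$ and an observation of an independent uniform $z$. Hence all messages of density evolution are symmetric.

\head{Definition 2} Let $\mathbf X$ be symmetric and let $Z_a=X_a/X_0$. The \emph{Bhattacharyya measure} of $\mathbf X$ is the measure on $\mathbb R$ given by
\[
\mu_{\mathbf X}(\phi)=\sum_{a\ne0}\E\big[\sqrt{Z_a}\,\phi(\log Z_a);\,Z_a>0\big].
\]

Extension does not change this measure. Put $H_\phi(y,z)=\sqrt{yz}\,\phi(\log(z/y))$, with value $0$ if $yz=0$. Put $\Gamma_\phi(\mathbf x)=\sum_{a\ne b}H_\phi(x_a,x_b)$, the sum being over ordered pairs.

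\head{Lemma 1} If $\mathbf X$ is symmetric of size $q$, then $\mu_{\mathbf X}(\phi)=\E\Gamma_\phi(\mathbf X)$ for $\phi\ge0$. The measure $\mu_{\mathbf X}$ is even, and
\begin{align}
\mu_{\mathbf X}(e^{|w|/2})&\le2q,\label{tail}\\
2P_e(\mathbf X)\le\mu_{\mathbf X}(e^{-|w|/2})&\le2qP_e(\mathbf X),\label{pe}\\
2P_e(\mathbf X)\le\mu_{\mathbf X}(1)&\le2q\sqrt{P_e(\mathbf X)}.\label{bh}
\end{align}

\head{Proof} The identity is Definition 1 applied to the function inside the expectation in Definition 2. Exchanging $a$ and $b$ shows evenness. For $\phi=e^{|w|/2}$ we have $H_\phi(y,z)\le y+z$, which gives (\ref{tail}). For $\phi=e^{-|w|/2}$ we have $H_\phi(y,z)=\min(y,z)$. Thus $\Gamma_\phi(\mathbf x)=2\sum_m(m-1)x_{(m)}$, where $x_{(1)}\ge x_{(2)}\ge\cdots$ are the sorted entries, and (\ref{pe}) follows. These two bounds and the Cauchy--Schwarz inequality give (\ref{bh}).\done

\subsection{Admissible Test Functions}

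\head{Definition 3} An even, bounded, positive function $\phi$ on $\mathbb R$ is \emph{admissible} if $g(z)=\sqrt z\,\phi(\log z)$ is concave on $(0,\infty)$.
\medskip

This is the usual concavity condition for a functional to respect channel degradation. A function that is $C^1$ and piecewise $C^2$ meets it exactly when $\phi''\le\phi/4$. We use the following facts about an admissible $\phi$.

First, with $g(0)=0$, the function $g$ is nondecreasing and subadditive, and $g(z)/z$ is nonincreasing. Hence
\begin{equation}\label{lip}
\phi(w')\ge e^{-|w-w'|/2}\phi(w).
\end{equation}

Second, $H_\phi(y,z)=y\,g(z/y)$ is symmetric, nonnegative, concave and homogeneous of degree one on $[0,\infty)^2$. It is therefore superadditive, and nondecreasing in each argument. The function $\Gamma_\phi$ is concave and invariant under translation.

Third, positive linear combinations of admissible functions are admissible. So is $\nu*\phi$ for a nonzero finite even measure $\nu$, since it corresponds to the concave function $\int e^{-x/2}g(ze^x)\,\nu(dx)$.

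Fourth, for $h>0$ define
\[
T_h\phi(w)=\begin{cases}\phi(w),&|w|\le h,\\ \phi(h)e^{-(|w|-h)/2},&|w|>h.\end{cases}
\]
This replaces $g(z)$ by $\min\{g(z),\,ze^hg(e^{-h}),\,g(e^h)\}$. So $T_h\phi$ is admissible, $T_h\phi\le\phi$, and the new $g$ is linear on $[0,e^{-h}]$.

The functions $1$ and $e^{-|w|/2}$ are admissible.

\subsection{The Data Pass and the Check Pass}

Let $\nu_k$, $\mu^v_t$ and $\mu^c_t$ be the Bhattacharyya measures of $\mathbf Y^k$, $\mathbf R^v_t$ and $\mathbf L^c_t$. Define
\[
\bar\mu^v_t=\sum_{c=(j,l)}\frac{\pi(c|v)}{q_l-1}\,\mu^c_t,\qquad
\bar\mu^c_t=\sum_v\pi(v|c)\,\mu^v_t,\qquad
B_t=\max_v\mu^v_t(1).
\]

\head{Lemma 2} For $v=(i,k)$ we have $\mu^v_{t+1}=\nu_k*(\bar\mu^v_t)^{*(i-1)}$.

\head{Proof} For $a\ne0$, the ratio $Z_a$ of the output is the product of the independent ratios $Z_a$ of the inputs. Since $Aa$ is uniform among nonzero elements, each truncated input contributes the convolution factor $\bar\mu_t^v$, whatever $a$ is. Summing the channel factor over $a$ gives $\nu_k$.\done

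The next lemma says that a check node nearly adds the measures of its inputs.

\head{Lemma 3} Let $c=(j,l)$, and let $\phi$ and $\psi$ be admissible.
\begin{itemize}
\item[(a)] If $\phi\le1$, then $\mu_t^c(\phi)\le(j-1)\bar\mu^c_t(\phi)+CB_t^2$.
\item[(b)] $\mu_t^c(\phi)\ge\bar\mu_t^c(\phi)$.
\item[(c)] If $\phi=T_h\phi$, then
\[
\mu_t^c(\phi)\ge\Big(1-e^{-h}-Ce^{h/2}\,\frac{\bar\mu_t^c(\psi)}{\psi(h)}\Big)(j-1)\,\bar\mu^c_t(\phi).
\]
\end{itemize}

\head{Proof} Let $\mathbf x^1,\dots,\mathbf x^{j-1}$ be the extended inputs and $\mathbf y$ their convolution. The inputs are independent and identically distributed, and each has measure $\bar\mu^c_t$.

(a) Since $y_0\ge\prod_mx^m_0$, we have
\[
\frac{y_a}{y_0}\le\sum_{a_1+\dots+a_{j-1}=a}\ \prod_m\frac{x^m_{a_m}}{x^m_0}.
\]
Apply the nondecreasing subadditive function $g$, sum over $a\neq0$, and take expectations. Tuples with exactly one nonzero entry contribute $(j-1)\bar\mu_t^c(\phi)$. As $g(z)\le\sqrt z$, the others contribute at most $(1+B_t)^{j-1}-1-(j-1)B_t$. This is at most $CB_t^2$ because $B_t$ is bounded.

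(b) The vector $\mathbf y$ is a convex combination of translates of $\mathbf x^m$. Hence $\Gamma_\phi(\mathbf y)\ge\Gamma_\phi(\mathbf x^m)$ for each $m$, and Lemma 1 applies.

(c) Call a vector \emph{reliable} if its largest entry is at least $1-e^{-h}/(2j)$. We claim that
\begin{equation}\label{pointwise}
\Gamma_\phi(\mathbf y)\ge(1-e^{-h})\sum_m\Gamma_\phi(\mathbf x^m)\,
\mathbf 1\{\mathbf x^{m'}\text{ is reliable for all }m'\ne m\}.
\end{equation}
If some input is unreliable, the sum has at most one nonzero term, and the proof of (b) gives the claim.

Suppose that all inputs are reliable. By translation invariance we may move the largest entry of each to index $0$. Let $\zeta=\prod_mx_0^m\ge1-e^{-h}/2$. Then
\[
y_0\ge\zeta,\qquad y_a\ge\zeta\sum_mx_a^m\quad(a\ne0).
\]
For $a\neq0$ the ratios $y_a/y_0$ and $x^m_a/x^m_0$ are at most $e^{-h}$, where $g$ is linear. Therefore
\[
H_\phi(y_0,y_a)=g'(0)\,y_a\ge\zeta\sum_mH_\phi(x_0^m,x_a^m).
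\]
For distinct nonzero $a$ and $b$, monotonicity, homogeneity and superadditivity give $H_\phi(y_a,y_b)\ge\zeta\sum_mH_\phi(x^m_a,x^m_b)$. Summing over all pairs proves (\ref{pointwise}).

Let $\epsilon$ be the probability that an input is unreliable. By independence, (\ref{pointwise}) gives
\[
\mu_t^c(\phi)\ge(1-e^{-h})(1-\epsilon)^{j-2}(j-1)\bar\mu_t^c(\phi).
\]
The two largest entries of an unreliable $\mathbf x$ are at least $1/q_l$ and $e^{-h}/(2jq_l)$. So
\[
\Gamma_\psi(\mathbf x)\ge\frac{H_\psi(1,e^{-h})}{2jq_l}=\frac{e^{-h/2}\psi(h)}{2jq_l}.
\]
Markov's inequality gives $\epsilon\le Ce^{h/2}\bar\mu^c_t(\psi)/\psi(h)$.\done

\section{The Stability Condition Including Equality}

For $k\in K$ we define two channel parameters:
\begin{align*}
\beta_k&=\nu_k(1)=\frac1{q_k}\sum_{a\ne b}\int\sqrt{p_k(y|a)p_k(y|b)}\,dy,\\
s_k^2&=\frac{\nu_k(w^2)}{\beta_k}=\frac1{q_k\beta_k}\sum_{a\ne b}\int\sqrt{p_k(y|a)p_k(y|b)}\,\log^2\frac{p_k(y|a)}{p_k(y|b)}\,dy.
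\end{align*}
The integrands are $0$ where a density vanishes. By Lemma 1, $\beta_k>0$ and $s_k<\infty$. The channel $p_k$ is of \emph{erasure type} if $s_k=0$. This means that, for almost every output, all inputs compatible with it are equally likely. Among binary symmetric-output channels, only the erasure channels have this property.

The code enters through the matrices, indexed by $K$,
\[
N_{kk'}=\sum_{c=(j,l)}\pi(c\,|\,2,k)\,\frac{j-1}{q_l-1}\,\pi(2,k'\,|\,c),\qquad M_{kk'}=\beta_kN_{kk'}.
\]
The matrix $\pi(2,k)N_{kk'}$ is symmetric with positive diagonal. Hence $K$ splits into \emph{blocks} $D$ such that $M$ is block diagonal and irreducible on each block. Let $r_D$ be the Perron root of a block. Let $\alpha_k$ be the product of the $k$th entries of its left and right Perron vectors, normalized by $\sum_{k\in D}\alpha_k=1$. Put
\[
r=\max_Dr_D,\qquad \sigma_D^2=\sum_{k\in D}\alpha_ks_k^2,\qquad \sigma^2=\min_{D:\,r_D=r}\sigma_D^2 .
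\]
Thus $\sigma>0$ exactly when every block with $r_D=r$ contains a channel that is not of erasure type.

\head{Theorem 1} Under the assumptions of Section II, the following hold.
\begin{itemize}
\item[(a)] If $r>1$, there is $\xi>0$ such that $\liminf_tP_e^t\ge\xi$ for every imperfect start.
\item[(b)] If $r<1$, or if $r=1$ and $\sigma>0$, there is $\xi>0$ such that $P_e^t\to0$ whenever $P_e^{t_0}\le\xi$ for some $t_0$.
\item[(c)] If $r=1$ and $\sigma>0$, then for every imperfect start with $P_e^t\to0$,
\[
\lim_{t\to\infty}\frac{-\log P_e^t}{t^{1/3}}=\Big(\frac{3\pi^2\sigma^2}{32}\Big)^{1/3}.
\]
\end{itemize}

To describe channels near the limit, put $\gamma=\log r$ and $\kappa=\pi^2\sigma^2/32$. For $\sigma>0$, let $u$ be the increasing solution of
\begin{equation}\label{ode}
u'=\frac{\kappa}{u^2}-\gamma,\quad u(0)=0,\qquad\text{that is,}\qquad t=\int_0^{u(t)}\frac{x^2\,dx}{\kappa-\gamma x^2}.
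\end{equation}
For $\gamma=0$ this is $u(t)=(3\kappa t)^{1/3}$.

\head{Theorem 2} Under the assumptions of Section II, let $N$ be irreducible, and fix a reference channel with $r=1$ and $\sigma>0$. There is $\xi>0$ with the following property. Consider any sequence of channels, starts and iteration numbers $t$ along which
\begin{itemize}
\item the parameters $(\beta_k,s_k)_{k\in K}$ converge to those of the reference channel,
\item $P_e^0\le\xi$, and $\min_{k\in K}P_e(\mathbf R_0^k)$ stays bounded away from $0$,
\item $t\to\infty$.
\end{itemize}
Then $-\log P_e^t=(1+o(1))\,u(t)$, where $u$ is computed from the current channel.
\medskip

Equation (\ref{ode}) has a simple interpretation. By Lemmas 2 and 3, the Bhattacharyya measure evolves roughly as the law of a centered random walk with variance $\sigma^2$, multiplied by $r$ at each step. When its mass is $e^{-u}$, (\ref{tail}) confines it to about $[-2u,2u]$. A walk confined to that interval loses a fraction $\pi^2\sigma^2/(32u^2)$ of its mass per step. Nodes of higher degree restore only a fraction $O(e^{-u})$. The proof makes each of these statements precise.

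\head{Proof of Theorems 1 and 2} After some preliminaries, we prove necessity, then sufficiency with the upper bound on $P_e^t$, and finally the matching lower bound.

\subsection{Preliminaries}

For small $\omega\ge0$, evenness and (\ref{tail}) give
\[
\beta_k(\omega):=\nu_k(\cos\omega w)=\beta_k\big(1-s_k^2\omega^2/2+O(\omega^4)\big)>0 .
\]
Let $M(\omega)$ have entries $\beta_k(\omega)N_{kk'}$. Let $r_D(\omega)$ be its Perron root on $D$, and $r(\omega)=\max_Dr_D(\omega)$. Let $\ell(\omega)$ be the vector whose restriction to each block is the left Perron vector with sum $1$. Perron roots are simple, so these quantities depend smoothly on the entries within each block. In particular, $\ell_k(\omega)$ is bounded below and Lipschitz in $\omega$. First-order perturbation of a simple eigenvalue gives
\[
\log r_D(\omega)=\log r_D-\sigma_D^2\omega^2/2+O(\omega^4).
\]

We treat two situations together, and call them the \emph{critical setting}. In the first, the channel is fixed with $r=1$ and $\sigma>0$, and $D$ is a block with $r_D=1$ and $\sigma_D=\sigma$. In the second, we are in Theorem 2, $D=K$, and the parameters $(\beta_k,s_k)$ lie in a small neighborhood of their reference values. In both,
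\begin{equation}\label{perturb}
\log r(\omega)\ \text{ and }\ \log r_D(\omega)\ \text{ are each }\ \gamma-\sigma^2\omega^2/2+O(\omega^4).
\end{equation}
From now on, $C$ may also depend on the fixed or reference channel, and on a parameter $\delta\in(0,1/6]$. Since (\ref{tail}) holds for every channel, all constants are uniform over the neighborhood.

In the critical setting, $u$ is increasing and concave with $u(0)=0$. So
\begin{equation}\label{ratio}
u(t')/u(t)\ \text{ lies between $1$ and $t'/t$}.
\end{equation}
For any $x>0$ we have $u'\ge\kappa/x^2-|\gamma|$ while $u\le x$, and also $u(t)\le x+t(\kappa/x^2+|\gamma|)$. Hence the time at which $u$ reaches a given level stays bounded as $\gamma\to0$, and
\begin{equation}\label{slow}
u(t)\to\infty,\qquad u(t)/t\to0\qquad\text{as }t\to\infty,\ \gamma\to0 .
\end{equation}
Given a level $u_0$ with $\gamma<\kappa/u_0^2$, define $t_*$ by $u(t_*)=u_0$. Put $u_t=u(t+t_*)$ and $d_t=u_{t+1}-u_t$. By concavity,
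\begin{equation}\label{incr}
0<\kappa/u_{t+1}^2-\gamma\le d_t\le\kappa/u_t^2-\gamma .
\end{equation}

\subsection{The Necessary Condition}

For large $h$, let $\omega=\omega_h\in(0,\pi/(2h))$ solve $\omega\tan(\omega h)=1/2$. Then $\omega_h$ decreases with $h$, and $h\omega_h$ increases to $\pi/2$. Define
\[
\phi_h(w)=\begin{cases}\cos\omega w,&|w|\le h,\\ \cos(\omega h)\,e^{-(|w|-h)/2},&|w|>h.\end{cases}
\]
This function is $C^1$ and satisfies $-\omega^2\phi_h\le\phi_h''\le\phi_h/4$. So it is admissible, and $T_h\phi_h=\phi_h$. Moreover,
\begin{equation}\label{phib}
\phi_h(h)=2\omega\sin\omega h\ge1/h,\qquad e^{-|w|/2}\le\phi_h(w)\le\min\{1,e^{-(|w|-h)/2}\}.
\end{equation}
For $w>0$, the quantity $-\phi_h'/\phi_h$ equals $\omega\tan\omega w$ up to $w=h$ and $1/2$ afterwards. It is nonincreasing in $h$, so $\phi_h$ is nondecreasing in $h$.

For $0\le x\le\pi/\omega$, variation of constants gives
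\[
\phi_h(w+x)+\phi_h(w-x)-2\cos(\omega x)\phi_h(w)
=\int_{-x}^x\frac{\sin\omega(x-|z|)}{\omega}\,(\phi_h''+\omega^2\phi_h)(w+z)\,dz\ge0 .
\]
Since $\pi/\omega>2h$, (\ref{tail}) gives $\nu_k(|w|>\pi/\omega)\le Ce^{-h}$. Hence $\nu_k*\phi_h\ge(1-Ce^{-h})\beta_k(\omega)\phi_h$, and by Lemma 2,
\begin{equation}\label{varlow}
\mu^k_{t+1}(\phi_h)\ge(1-Ce^{-h})\,\beta_k(\omega)\,\bar\mu^k_t(\phi_h).
\end{equation}

For any block $D$, put $U_t(h)=\sum_{k\in D}\ell_k(\omega_h)\mu^k_t(\phi_h)$. We claim that for all large $h$,
\begin{equation}\label{lowrec}
U_{t+1}(h)\ge\min\big\{h^{-4}e^{-h/2},\ (1-Ch^{-3})\,r_D(\omega_h)\,U_t(h)\big\}.
\end{equation}
Suppose that $U_{t+1}(h)<h^{-4}e^{-h/2}$. Let $c$ be a check type with $\pi(c|2,k)>0$ for some $k\in D$. Lemma 3(b) and (\ref{varlow}) give
\[
\bar\mu_t^c(\phi_h)\le\mu_t^c(\phi_h)\le CU_{t+1}(h).
\]
By (\ref{phib}), the first factor in Lemma 3(c), with $\phi=\psi=\phi_h$, is then at least $1-Ch^{-3}$. Thus
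\[
\bar\mu_t^k(\phi_h)\ge(1-Ch^{-3})\sum_{k'\in D}N_{kk'}\mu_t^{k'}(\phi_h)\qquad(k\in D).
\]
Inserting this in (\ref{varlow}) and summing with weights $\ell_k(\omega_h)$ proves (\ref{lowrec}).

If $r_D>1$, fix $h$ so large that $(1-Ch^{-3})r_D(\omega_h)>1$. An imperfect start has $U_0(h)>0$. So (\ref{lowrec}) gives $U_t(h)\ge h^{-4}e^{-h/2}$ for all large $t$. By (\ref{phib}) and (\ref{pe}), $U_t(h)\le Ce^{h/2}P_e^t$. This proves Theorem 1(a).

\subsection{The Sufficient Condition and the Upper Bound}

Lemmas 2 and 3(a) give
\begin{equation}\label{high}
\bar\mu_t^v(1)\le CB_t\ \text{ for all }v,\qquad \mu^v_{t+1}(1)\le CB_t^2\ \text{ if }i\ge3 .
\end{equation}
They also show that $V_t=\sum_{k\in K}\ell_k(0)\mu_t^k(1)+\sum_{v:\,i\ge3}\mu_t^v(1)$ satisfies $V_{t+1}\le rV_t+CV_t^2$. With (\ref{bh}), this proves Theorem 1(b) for $r<1$.

The rest of the proof takes place in the critical setting. Let $\theta=(1-\delta/2)\pi/2$. Fix a smooth even function $f:\mathbb R\to(0,1]$ that equals $\cos\theta x$ on $[-1,1]$ and is constant outside $[-2,2]$. For large $h$, the function $f_h(w)=f(w/h)$ satisfies $f_h''\le f_h/4$, so it is admissible. Put
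\[
V_t(h)=\sum_{k\in K}\ell_k(\theta/h)\,\mu_t^k(f_h)+\sum_{v:\,i\ge3}\mu^v_t(1).
\]
The functions $f$ and $\ell_k$ are bounded below, $xf'(x)$ is bounded, and $\ell_k$ is Lipschitz. Therefore
\begin{equation}\label{Vcomp}
B_t/C\le V_t(h)\le CB_t,\qquad V_t(h')\le(h'/h)^CV_t(h)\quad(h'\ge h).
\end{equation}

Taylor's formula and the evenness of $\nu_k$ give $\nu_k*f_h=\beta_k(f_h+s_k^2f_h''/2)+O(h^{-4})$ uniformly. On $[-h,h]$ we have $f_h''=-(\theta/h)^2f_h$. Hence, on the whole line,
\[
\nu_k*f_h\le\beta_k(\theta/h)f_h+Ch^{-4}+C\,\mathbf 1\{|w|>h\}.
\]
Integrate this against $\bar\mu_t^k$. By (\ref{tail}), the last term contributes at most $Ce^{-h/2}$. Lemma 3(a) and (\ref{high}) then give
\[
\mu_{t+1}^k(f_h)\le\sum_{k'}M_{kk'}(\theta/h)\,\mu_t^{k'}(f_h)+C\big(h^{-4}B_t+B_t^2+e^{-h/2}\big).
\]
Summing with weights $\ell_k(\theta/h)$ and using (\ref{high}) again, we obtain
\begin{equation}\label{uprec}
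V_{t+1}(h)\le r(\theta/h)V_t(h)+C\big(h^{-4}V_t(h)+V_t(h)^2+e^{-h/2}\big).
\end{equation}

Take $u_0=u_0(\delta)$ large, and suppose that $\gamma<\kappa/u_0^2$ and $B_0\le e^{-u_0}$. Put $h_t=2(1-\delta)u_t$. We show by induction that
\begin{equation}\label{upind}
V_t(h_t)\le e^{-(1-2\delta)u_t}.
\end{equation}
For $t=0$ this follows from (\ref{Vcomp}). For the inductive step, note that
\[
\frac{\sigma^2\theta^2}{2h_t^2}=\Big(\frac{1-\delta/2}{1-\delta}\Big)^2\frac{\kappa}{u_t^2}\ge(1+\delta)\frac\kappa{u_t^2}.
\]
So (\ref{uprec}), (\ref{perturb}) and (\ref{incr}) give, when $u_0$ is large,
\begin{align*}
e^{(1-2\delta)u_t}\,V_{t+1}(h_t)
&\le e^{\gamma-(1+\delta)\kappa/u_t^2}+C\big(u_t^{-4}+e^{-(1-2\delta)u_t}+e^{-\delta u_t}\big)\\
&\le e^{\gamma-\kappa/u_t^2}\le e^{-d_t}.
\end{align*}
By (\ref{Vcomp}), replacing $h_t$ by $h_{t+1}$ costs a factor of at most $e^{Cd_t/u_0}\le e^{2\delta d_t}$. This proves (\ref{upind}). Since $u_t\ge\max\{u_0,u(t)\}$, we have shown that
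\begin{equation}\label{basin}
B_0\le e^{-u_0(\delta)}\ \text{ and }\ \gamma<\kappa/u_0(\delta)^2
\quad\Longrightarrow\quad B_t\le e^{-(1-3\delta)u(t)}\ \text{ for all }t .
\end{equation}

By (\ref{bh}), we can choose $\xi$ so that $P_e^0\le\xi$ implies $B_0\le e^{-u_0(1/6)}$. Then $B_t\le e^{-u(t)/2}$ for all $t$, provided that $|\gamma|$ is small. Taking $\gamma=0$ and shifting time proves Theorem 1(b) for $r=1$.

Keep this $\xi$, and let $\delta$ be arbitrary. There is a fixed integer $t_1$ such that $u(t_1)\ge2u_0(\delta)$ whenever $|\gamma|$ is small enough. Apply (\ref{basin}) from time $t_1$ and use (\ref{ratio}). For such $\gamma$ and every start with $P_e^0\le\xi$, we get
\begin{equation}\label{upper}
P_e^t\le B_t\le e^{-(1-4\delta)u(t)}\qquad(t\ge t_1/\delta).
\end{equation}

\subsection{The Lower Bound}

Lemmas 2 and 3(b) give $\mu^k_{t+1}(1)\ge\mu^k_t(1)/C$, so an imperfect start remains imperfect. In Theorem 1(c) we may therefore shift time and assume $P_e^0\le\xi$. In both theorems we then have (\ref{upper}), and $\min_kP_e(\mathbf R^k_0)$ is bounded below. We first bound $U_t$ from below, and then pass from $U_t$ to $P_e^t$.

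\medskip\noindent\emph{Step 1: a lower bound on $U_t$.}
Choose a new large level $u_0$, and put $h'_t=2(1+\delta)u_t$. We show by induction that, for small $|\gamma|$,
\begin{equation}\label{lowind}
U_t(h'_t)\ge e^{-(1+2\delta)u_t}.
\end{equation}
By (\ref{phib}) and (\ref{pe}), $U_0(h)$ is bounded below uniformly in $h$. So (\ref{lowind}) holds at $t=0$ if $u_0$ is large.

For $h'\ge h$ we have $\phi_{h'}\ge\phi_h$ and $0\le\omega_h-\omega_{h'}\le\omega_h\log(h'/h)$. Hence $U_t(h')\ge(h/h')^CU_t(h)$, and in particular
\[
U_t(h'_{t+1})\ge e^{-2\delta d_t}\,U_t(h'_t).
\]
Now apply (\ref{lowrec}) with $h=h'_{t+1}$. Its first term is at least $e^{-(1+2\delta)u_{t+1}}$. For its second term, $\omega_h<\pi/(2h)$, (\ref{perturb}) and (\ref{incr}) give
\[
(1-Ch^{-3})\,r_D(\omega_h)\ge\exp\Big(\gamma-\frac{\kappa}{(1+\delta)^2u_{t+1}^2}-\frac{C}{u_{t+1}^3}\Big)
\ge e^{\gamma-\kappa/u_{t+1}^2}\ge e^{-d_t}.
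\]
This proves (\ref{lowind}).

\medskip\noindent\emph{Step 2: comparison with a random walk.}
Write $\ell_k=\ell_k(0)$, and put
\[
W_t=\sum_{k\in D}\ell_k\,\mu_t^k(e^{-|w|/2})\le CP_e^t .
\]
The numbers $\mathsf P_{k'k}=\ell_kM_{kk'}/(r\ell_{k'})$ form an irreducible stochastic matrix on $D$. For a family $\psi=(\psi_k)_{k\in D}$ of admissible functions, define another such family by
\[
(Q\psi)_{k'}=\sum_{k\in D}\mathsf P_{k'k}\,T_h(\beta_k^{-1}\nu_k*\psi_k).
\]
Suppose that
\begin{equation}\label{small}
B_\tau\le h^{-3}e^{-h/2}\qquad\text{for }t-n\le\tau<t .
\end{equation}
At these times the first factor in Lemma 3(c), with auxiliary function $1$, is at least $1-Ch^{-3}$. With Lemma 2 this gives
\[
\mu^k_{\tau+1}(\psi_k)\ge\bar\mu_\tau^k\big(T_h(\nu_k*\psi_k)\big)
\ge(1-Ch^{-3})\sum_{k'}N_{kk'}\,\mu_\tau^{k'}\big(T_h(\nu_k*\psi_k)\big).
\]
Sum with weights $\ell_k$ and iterate, starting from $\psi_k=e^{-|w|/2}$. We obtain
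\begin{equation}\label{iterate}
W_t\ge(1-Ch^{-3})^n\,r^n\sum_{k\in D}\ell_k\,\mu^k_{t-n}\big((Q^n\psi)_k\big).
\end{equation}

Let $k_0=k,k_1,k_2,\dots$ be a Markov chain with transition matrix $\mathsf P$. Given the chain, let $S_0=w$, and let the increments $S_\tau-S_{\tau-1}$ be independent with laws $\nu_{k_\tau}/\beta_{k_\tau}$. The operator $T_h$ changes nothing on $[-h,h]$ and gives positive values outside. So induction on $n$ shows that
\begin{equation}\label{walk}
(Q^n\psi)_k(w)\ge\E\big[e^{-|S_n|/2};\ \max_{\tau\le n}|S_\tau|\le h\big].
\end{equation}

\noindent\emph{Step 3: steering the walk to the origin.}
Given the chain, the increments are symmetric and have bounded fourth moments. In any $|D|$ consecutive steps, with probability bounded below, the chain visits a state whose $s_k$ is bounded below. Hence, for $m\ge|D|$ and every initial state, $\E(S_m-S_0)^2$ is of order $m$ and $\E(S_m-S_0)^4=O(m^2)$. The Paley--Zygmund inequality, Kolmogorov's maximal inequality and symmetry now give an $\eta\in(0,1)$, independent of $m$ and $\delta$, such that
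\[
\Pr\Big(S_m-S_0\ge\eta\sqrt m,\ \max_{\tau\le m}|S_\tau-S_0|\le\sqrt m/\eta\Big)\ge\eta .
\]
The same bound holds in the opposite direction.

Fix $m\ge|D|$ so large that $\log(1/\eta)\le\delta\eta\sqrt m/2$. Put
\[
w_0=\sqrt m/\eta,\qquad J=\lceil h/(\eta\sqrt m)\rceil,\qquad n=mJ\le Ch .
\]
Let $h\ge2w_0$ and $|w|\le h-w_0$. In each of $J$ consecutive rounds of $m$ steps, require the above event in the direction of the origin. By the Markov property this has probability at least $\eta^J\ge\eta e^{-\delta h/2}$. A round that starts at distance $x$ from the origin then ends at distance at most $\max\{x-\eta\sqrt m,\,w_0\}$. So the walk stays in $[-h,h]$, and $|S_n|\le w_0$.

By (\ref{walk}), $(Q^n\psi)_k\ge e^{-\delta h/2}/C$ on $|w|\le h-w_0$. This function is admissible. So (\ref{lip}) and (\ref{phib}) give, for all $w$ and all $h'\ge h$,
\[
(Q^n\psi)_k(w)\ge C^{-1}e^{-\delta h/2}\min\{1,e^{-(|w|-h)/2}\}
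\ge C^{-1}e^{-\delta h/2-(h'-h)/2}\,\phi_{h'}(w).
\]
Under (\ref{small}), and for large $h$, inequality (\ref{iterate}) therefore yields
\begin{equation}\label{harnack}
W_t\ge C^{-1}r^n\,e^{-\delta h/2-(h'-h)/2}\,U_{t-n}(h').
\end{equation}

\noindent\emph{Step 4: conclusion.}
Keep $\delta$ fixed, and let $t\to\infty$ and $\gamma\to0$. Take $h=2(1-5\delta)u(t)$. By (\ref{slow}), $h\to\infty$ and $n\le Ch=o(t)$. By (\ref{ratio}), $u(\tau)\sim u(t)$ uniformly for $t-n\le\tau\le t$. So (\ref{upper}) eventually implies (\ref{small}).

Since $t_*$ is bounded, also $u_{t-n}\sim u(t)$. Moreover $r^n=e^{\gamma n}=e^{o(u(t))}$. Apply (\ref{harnack}) with $h'=h'_{t-n}$, so that $(h'-h)/2=(6\delta+o(1))u(t)$. With (\ref{lowind}) we get
\begin{equation}\label{lower}
CP_e^t\ge W_t\ge\exp\big(-(1+9\delta+o(1))\,u(t)\big).
\end{equation}
As $\delta$ is arbitrarily small, (\ref{upper}) and (\ref{lower}) prove Theorem 2 and Theorem 1(c).\done

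\section{Analysis of the Condition at and near Equality}

\head{Remark 1} With a single group $G(q)$ and independent degrees at the two ends of an edge, $r=\lambda'(0)\rho'(1)\beta/(q-1)$. This is the parameter of \cite{RSU,BB}, and it equals the product $\Omega\Delta$ of \cite{SD}. Theorem 1(b) shows that on non-erasure channels equality belongs to the stable side, whereas \cite{SD} assigns it to the unstable side.

With several groups, the parameters of \cite{SD} are, for a symmetric channel,
\[
\Omega=\sum_{j,k,l}\pi(2,j,k,l)\frac{q_k-1}{q_l-1}(j-1),\qquad
\Delta=\sum_{i,j,k,l}\pi(i,j,k,l)\frac{\nu_k(1)}{q_l-1}.
\]
Their product does not decide stability. Let all variable nodes have degree two, half in $G(2)$ and half in $G(4)$. Let all check nodes have degree four and lie in $G(4)$. Send each bit over a binary symmetric channel with crossover probability $0.1$. The two values of $\beta_k$ are $0.6$ and $1.56$, and all entries of $N$ are $1/2$. Then $\Omega\Delta=2\times0.36=0.72$, but $r=1.08$. By Theorem 1(a) the ensemble is unstable.

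\head{Remark 2} The hypothesis $\sigma>0$ cannot be dropped. Take the binary ensemble with $\lambda(x)=(x+x^2)/2$ and $\rho(x)=x^5$. On the erasure channel with erasure probability $2/5$, density evolution is $x\mapsto x+3x^2+O(x^3)$, so zero repels. On every other binary symmetric-output channel with $\beta=2/5$, zero attracts by Theorem 1(b). No bound on the evolution in terms of $\beta$ alone can separate these cases.

\head{Remark 3} For a binary ensemble on the binary symmetric channel with crossover probability $p<1/2$, we have $\sigma=\log((1-p)/p)$. On the BI-AWGN channel, $\nu/\beta$ is a centered Gaussian law with variance $8\log(1/\beta)$. At the stability limit, Theorem 1(c) then reads
\[
-\log P_e^t\sim\Big(\frac{3\pi^2}{4}\,t\,\log\big(\lambda'(0)\rho'(1)\big)\Big)^{1/3}.
\]
For the binary $(2,j)$-regular ensembles with $j\ge3$, this applies to the decoder started from the channel. Indeed, at $\beta=1/(j-1)$ the standard bound $B_{t+1}\le\beta(1-(1-B_t)^{j-1})$ \cite{MCT} shows that $P_e^t\to0$.

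\head{Remark 4} Equation (\ref{ode}) has three regimes:
\[
u(t)\sim\begin{cases}
(3\kappa t)^{1/3},& t\,|\gamma|^{3/2}\to0,\\
|\gamma|\,t,& t\,|\gamma|^{3/2}\to\infty,\ \gamma<0,\\
\sqrt{\kappa/\gamma},& t\,|\gamma|^{3/2}\to\infty,\ \gamma>0 .
\end{cases}
\]
Suppose that $N$ is irreducible, and that the decoder started from the channel converges to zero error on a reference channel with $r=1$ and $\sigma>0$. Let the densities $p_k(\cdot|a)$ approach the reference ones in $L^1$. Then $\beta_k$ and $s_k$ converge. So do the error probabilities at any fixed iteration, because they are MAP error probabilities on a finite tree. Theorem 2 therefore applies after a fixed number of iterations. In particular, as $r\downarrow1$ the residual error $P_e^\infty=\lim_tP_e^t$ of the decoder satisfies
\[
P_e^\infty=\exp\Big(-(1+o(1))\frac{\pi\sigma}{\sqrt{32\log r}}\Big).
\]

\head{Remark 5} The theorems concern messages. The final decision on a symbol uses all $i$ incoming messages, so its Bhattacharyya measure is $\nu_k*(\bar\mu_t^v)^{*i}$. By (\ref{high}), the average symbol error probability is at most $CB_t^2$. By Lemma 3(b), (\ref{pe}) and the inequality $e^{-|w+w'|/2}\ge e^{-|w|/2}e^{-|w'|/2}$, it is at least $W_t^2/C$. Under the hypotheses of Theorem 1(c) or Theorem 2, it is therefore $\exp(-(2+o(1))u(t))$.

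\end{document}
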